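# A Data-Independent Softening Framework for Prediction+Optimization with Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate objective methods for prediction+optimization turn hard constraints into penalties $\max(z,0)$, whose multiplier must be large enough for every prediction. For a non-negative system with $n$ variables, Yan et al. bound this multiplier by $O(\sqrt n\,\lambda_{max})$, where the condition number $\lambda_{max}$ can be arbitrarily large. The best constant for the given constraints, the Hoffman constant, is unbounded as well. We remove the condition number by penalizing a different list of valid inequalities. Every feasible system with $n$ non-negative variables and $m$ further constraints, with coefficients of any sign, can be softened with constant $(2m+1)\sqrt n$. For fixed $m$ this takes $O(n^{\lceil m/2\rceil})$ soft constraints. Once an equality is present, that many are necessary for any data-independent multiplier, however large. For non-negative systems without equalities we obtain the constant $\sqrt n$, and the optimal number of soft constraints is exactly $(m+1)(n-1)+2$.

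## 1 Introduction

In prediction+optimization, a model predicts the parameters of an objective, which is then maximized over a known feasible region. Yan et al. [1] train such models by moving the hard constraints into the objective, smoothing the resulting penalties, and differentiating a closed-form solution. The predictions change during training, so the first step needs a multiplier that works for all objectives with gradients bounded by a constant $E$.

Their general result [1, Theorem 6] treats $Ax\le b$, $Bx=c$, $x\ge0$ with non-negative data, and gives a multiplier of order $\sqrt n\,\lambda_{max}E$. Here $\lambda_{max}\ge1$ is the largest eigenvalue of $T^TT$ over the maps $T$ that send $n$ normalized constraint rows to an orthonormal basis. It is estimated there only by simulation, and negative coefficients are left for future work. Hoffman constants [2–5] give the sharpest possible replacement for this bound, but they too diverge as the constraints become ill-conditioned. No better analysis of the given rows can remove the dependence on the data.

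The penalty, however, need not use the given rows. Any list of valid inequalities that describes the same region yields a surrogate of the same form. In this paper we construct lists whose multiplier depends only on the dimensions, and we determine how long such lists must be.

Our contributions are as follows. First, we remove $\lambda_{max}$ and the sign assumptions from the general theorem (Theorem 6). Second, we prove matching lower bounds on the number of soft constraints (Theorem 8 and Corollary 9). Third, for the special cases in [1, Theorems 3 and 5, Corollary 4], we give the sharp constants for the original rows. The table lists the multipliers divided by $E$, where $\sin p$ is the smallest positive entry of a normalized row.

| Constraints | Yan et al. [1] | This paper | Rows penalized |
|---|---|---|---|
| General | $O(\sqrt n\lambda_{max})$, data $\ge0$ | $(2m+1)\sqrt n$, any signs | $O(n^{\lceil m/2\rceil})$ for fixed $m$, optimal order |
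| Packing | $O(n^{1.5}/\sin p)$ | $\sqrt n$ | $(m+1)(n-1)+2$, optimal |
| Packing | $O(n^{1.5}/\sin p)$ | $\sqrt{1+\min(m,n-1)\cot^2p}$, sharp | original |
| Binary packing | $O(n^{1.5})$ | $\sqrt n$, sharp | original |
| One equality and a box | $O(n^{1.5}/\sin p)$ | $1/\sin p$, sharp | original |

## 2 Preliminaries

### 2.1 Optimization Problems with Hard Constraints

We maximize a concave function $f:\mathbb R^n\to\mathbb R$ over a nonempty polyhedron
$$P=\{x\in\mathbb R^n: Ax\le b,\ Bx=c,\ x\ge0\},\qquad A\in\mathbb R^{m_1\times n},\ B\in\mathbb R^{m_2\times n}.$$
We assume that $f$ has a supergradient of Euclidean norm at most $E$ at every point of $P$. This covers linear objectives with soft constraints, and also concave quadratic ones when $P$ is bounded.

Dependent equalities are deleted, so that $B$ has full row rank. Throughout, $n\ge2$ and
$$m=m_1+m_2\ge1,\qquad d=n-m_2,\qquad F=n+m_1=m+d,\qquad k=\lceil m/2\rceil .$$
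Thus $P$ is defined by $F$ inequalities in an affine space of dimension $d$. The system is *non-negative* if $A,B,b,c\ge0$. It is a *packing* system if, in addition, $m_2=0$.

We write $z_+=\max(z,0)$ and $z_-=(-z)_+$. Maxima and minima of vectors are entrywise. Euclidean distance is denoted by $\operatorname{dist}$ and $\ell_1$ distance by $\operatorname{dist}_1$.

### 2.2 Softenings

A *softening* of $P$ of size $N$ is a list of inequalities $u_i^Tx\le\rho_i$, $1\le i\le N$, that hold on $P$ and satisfy $\|u_i\|_2=1$. When we specify a list, normalization and the removal of zero rows are understood. The softening has *constant* $\kappa$ if
$$\operatorname{dist}(x,P)\le\kappa V(x)\quad\text{for all }x\in\mathbb R^n,\qquad\text{where } V(x)=\sum_{i=1}^N(u_i^Tx-\rho_i)_+ .$$
The *original rows* are the defining inequalities of $P$, with each equality written as two inequalities.

## 3 Methodology

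Section 3.1 constructs softenings, and Section 3.2 shows that their sizes are optimal. All proofs are in Appendix A.

### 3.1 Softening the Hard Constraints

The following standard exact penalty argument shows that $\kappa E$ is the multiplier studied in [1].

**Lemma 1.** *If a softening has constant $\kappa$, then the utility gain $R(x)=f(x)-\sup_Pf$ satisfies $R(x)\le\kappa E\,V(x)$. For $\beta>\kappa E$, the maximizers of $f-\beta V$ over $\mathbb R^n$ are exactly the maximizers of $f$ over $P$. Conversely, if $R\le\kappa E\,V$ for every linear objective with gradient norm $E>0$, then the softening has constant $\kappa$.*

#### 3.1.1 Conversion with the Original Rows

We first determine what is possible without changing the rows.

**Theorem 2.** *Let the data be non-negative, let the rows of $A$ and $B$ have unit norm, and let $\sin p$, $0<p\le\pi/2$, be their smallest positive entry.*

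*(a) For a packing system, the original rows have constant $\sqrt{1+\min(m,n-1)\cot^2p}$.*

*(b) For one equality together with a box $0\le x\le\bar x$, where $\bar x_j=\infty$ is allowed, the original rows have constant $1/\sin p$.*

*Both constants are attained for every $p\le\pi/4$.*

No bound in terms of $n$ and $p$ extends to general systems. The constraints $x_1+x_2=1$, $x_1+(1+\varepsilon)x_2\le1$, $x\ge0$ define $P=\{e_1\}$, and $p\to\pi/4$ as $\varepsilon\to0$. Yet $e_2$ is at distance $\sqrt2$ from $P$ and has violation at most $\varepsilon$.

#### 3.1.2 Conversion of Inequality Constraints

The angle $p$ enters because a large coefficient hides the small ones when a row is normalized. Truncating the row makes them visible again. For each positive entry $t$ of a row $A_i$, the *truncation*
$$\min(A_i/t,\mathbf 1^T)\,x\le b_i/t \tag{1}$$
is valid on $P$.

**Theorem 3.** *Every packing system has a softening with constant $\sqrt n$ and size at most $(m+1)(n-1)+2$, consisting of $x\ge0$ and truncations (1). If $A$ is binary, the original rows already have constant $\sqrt n$, and this is attained.*

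#### 3.1.3 Conversion of General Constraints

With equalities or negative entries, large coefficients can cancel between rows. We therefore truncate combinations of rows. Stack $A$ and $B$ into a matrix $M$ with columns $M_j$, stack $b$ and $c$ into $h$, and define
$$Q=\{y\in\mathbb R^m:\ y_1,\dots,y_{m_1}\ge0,\ \ M^Ty\ge-\mathbf 1\}.$$
Since $B$ has full row rank, $Q$ is pointed, that is, it contains no line. Put $L=2m+1$. Each $y\in Q$ gives the inequality
$$u(y)^Tx\le h^Ty,\qquad u(y)=\min(M^Ty,\,L\mathbf 1)\in[-1,L]^n. \tag{2}$$
It is valid, because $u(y)^Tx\le y^TMx\le h^Ty$ on $P$.

The task is to select few points $y$. We count them with a form of the upper bound theorem, due to McMullen [6] and Seidel [7]. In dimension $q$, a *basis* is a set of $q$ defining inequalities with independent normals. It is *optimal* for a linear objective if it defines a feasible point and the objective is a non-negative combination of its outer normals.

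**Lemma 4.** *Let a nonempty pointed polyhedron be defined by $G$ inequalities in a space of dimension $q$. Some family of at most $2\binom G{\lfloor q/2\rfloor}$ bases contains an optimal basis for every linear objective that is bounded above. In particular, there are at most that many vertices.*

The key step is that only the edges of $Q$ matter. Writing $y$ as an average of vertices is not enough. A vertex of tiny weight can have enormous coefficients, and truncation then destroys its contribution. Points on edges avoid this problem.

**Lemma 5.** *Let $Q=\{y\in\mathbb R^m:s_j(y)\ge0\text{ for all }j\}$ be a pointed polyhedron, with each $s_j$ affine. Every $y^*\in Q$ is a convex combination of points $y^i$, each a vertex or a point of a possibly unbounded edge, such that*
$$s_j(y^i)\le(m+1)\,s_j(y^*)\qquad\text{for all }i,j.$$

Let $Y$ consist of the vertices of $Q$ and the vertices of the $n$ slices $Q_j=Q\cap\{M_j^Ty=L\}$. We can now state the main result.

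**Theorem 6.** *Let $P$ be nonempty, with data of arbitrary signs.*

*(a) The inequalities $x\ge0$, together with (2) for $y\in Y$, form a softening with constant $(2m+1)\sqrt n$ and size at most*
$$(m+4)\binom{n+m_1}{\lceil m/2\rceil}.$$
*Hence $R(x)\le(2m+1)\sqrt n\,E\,V(x)$ for all $x$. The normals depend only on $A$ and $B$, and the offsets are linear in $(b,c)$.*

*(b) There is also a softening with constant $2$ and size at most $2m_2+2\cdot6^d\binom{n+m_1}{\lfloor d/2\rfloor}$.*

Part (a) is intended for few constraints, and part (b) for few degrees of freedom. For fixed $m$, the list in (a) can be computed in polynomial time by enumerating $m\times m$ linear systems. A direct enumeration of the basic dual solutions of the $\ell_1$ projection problem gives a bound of $O(n^m)$ rows. Lemma 5 is what halves the exponent.

### 3.2 The Number of Soft Constraints

Listing each row $t$ times divides the constant by $t$. For example, Theorem 6(a) gives the constant $\sqrt n$ at $2m+1$ times the size. The basic question is therefore how many rows are needed before the constant is bounded at all.

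Let $N(n,m_1,m_2)$ be the least $N$ for which there is a finite $\kappa$ such that every feasible non-negative system of this shape has a softening with constant $\kappa$ and size at most $N$. Here $\kappa$ may depend arbitrarily on $n,m_1,m_2$, and the rows may depend arbitrarily on the data. Allowing a separate bounded multiplier for each row gives the same number.

We bound $N$ from below by counting facets of projections. Let $\pi_t$ be the projection onto the first $t$ coordinates. Let $\varphi(P)$ be the number of pairs $(t,\Phi)$ such that $\pi_tP$ has dimension $t$ and $\Phi$ is a facet of $\pi_tP$ whose normal has a nonzero $t$-th entry.

**Lemma 7.** *Let $D_\varepsilon=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. For every $P$, every finite $\kappa$, and all sufficiently small $\varepsilon>0$, each softening of $D_\varepsilon P$ with constant $\kappa$ has size at least $\varphi(P)$.*

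Rescaling the variables preserves the shape and the signs of a system. Hence $N(n,m_1,m_2)\ge\varphi(P)$ for every non-negative system of that shape.

**Theorem 8.**

*(a) $N(n,m,0)=(m+1)(n-1)+2$.*

*(b) If $m_2\ge1$ and $d>m$, then $N(n,m_1,m_2)\ge\binom{d-k}{k}$.*

*(c) If $m_2\ge1$, then $N(n,m_1,m_2)\ge\lfloor(m-1)/\ell\rfloor^{\ell}$ for every integer $1\le\ell\le d/2$.*

**Corollary 9.** *Let $m_2\ge1$ and $N=N(n,m_1,m_2)$. Then $N=\Theta(n^{\lceil m/2\rceil})$ for fixed $m$, and $N=\Theta(m^{\lfloor d/2\rfloor})$ for fixed $d\ge2$. Whenever $r=\min(m,d)\ge8$, we have, with absolute constants,*
$$\log N=\Theta\Big(r\log\frac{m+d}{r}\Big).$$

A single equality therefore changes the problem completely. With $m_1=n$ packing constraints, $n^2+1$ soft constraints suffice. After one equality is added, the worst case requires $2^{\Theta(n)}$.

## 4 Applications

The new rows are linear soft constraints, so they can replace the converted hard constraints in the surrogate of [1]. In the three applications of that paper the hard constraints are not predicted, so the list is built only once. The statements below are guarantees for the penalty before smoothing. We report no experiments.

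**Synthetic linear programming.** The hard constraints form a packing system, so Theorem 3 applies. At the largest size in [1], $n=m=80$, the multiplier $9E$ is exact with at most $6401$ rows, however small the entries of $A$ are.

**Portfolio optimization and resource provisioning.** Both use the simplex $\mathbf 1^Tx=1$, $x\ge0$, for which $\sin p=1/\sqrt n$. Theorem 2(b) lowers the bound $O(n^{1.5}E)$ to $\sqrt nE$ with no new rows. The point $2e_1$ shows that this is the exact threshold for a common multiplier on the normalized rows. If one further hard constraint of arbitrary signs is imposed, such as neutrality to a risk factor, Theorem 6(a) gives the bound $5\sqrt nE$ with at most $6(n+1)$ rows.

## 5 Related Work

**Error bounds for linear systems.** Hoffman [2] proved that the original rows always have a finite constant. For a matrix $U$ of rows and our choice of norms, the best constant valid for all feasible right-hand sides is the maximum of $\|v\|_\infty$ over $v\ge0$ with $\|U_J^Tv\|_2\le1$, where $J$ ranges over the sets of independent rows [3–5]. Theorem 2 evaluates this known expression on two classes of matrices. Other bounds use circuit imbalances [8] or special structure [9], and preconditioning can improve the conditioning of homogeneous systems [10]. We know of no earlier determination of the number of valid inequalities needed for a data-independent constant.

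**Penalties in differentiable optimization.** The relation between exact penalties and Lagrange multipliers is classical [11]. Yan et al. [1] choose one multiplier for all predictions. Linghu, Liu and Deng [12] instead set it from the dual solution of each instance, which gives no bound in advance. Our results, including the lower bounds, concern one penalty that serves all predictions.

**Polyhedral tools.** Lemma 4 follows Seidel's argument [7]. Lemma 5 uses the classical centroid inequality for convex bodies [13], and Theorem 6(b) uses a standard net argument. Theorem 8(b) uses Gale's description of the facets of cyclic polytopes [14]. The number $\varphi(P)$ counts irredundant inequalities that arise in Fourier–Motzkin elimination, whose growth is well studied (see, e.g., [15]). Truncated coefficients are familiar from knapsack-cover inequalities [16]. There they strengthen a relaxation, whereas here they leave the feasible region unchanged.

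## 6 Conclusion

The condition number in the softening theorem of Yan et al. can be removed, for data of any sign, by changing the list of penalized inequalities. We determined the required length exactly for packing systems. With equalities, we determined it up to a constant factor when $m$ or $d$ is fixed, and up to a constant in the exponent otherwise. When both are large, long lists are unavoidable in the worst case, although well-conditioned instances need far fewer rows. Two questions remain. One is whether the factor $\sqrt n$ in Theorem 6(a) can be removed at the same order of size. The other is how the added rows affect training.

## Appendix A. Mathematical Proofs

For $x\notin P$, let $x_0$ be its Euclidean projection onto $P$ and let $\theta=(x-x_0)/\|x-x_0\|_2$. Then $\theta$ lies in the normal cone of $P$ at $x_0$.

### A.1 Lemma 1

For $x\in P$ we have $R(x)\le0=V(x)$. For $x\notin P$, a supergradient at $x_0$ gives
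$$f(x)-f(x_0)\le E\operatorname{dist}(x,P)\le\kappa E\,V(x).$$
This bounds $R$. It also shows that $f(x)-\beta V(x)<f(x_0)$ when $\beta>\kappa E$, which proves the claim about maximizers. For the converse, the objective $z\mapsto E\theta^Tz$ has $R(x)=E\operatorname{dist}(x,P)$. ∎

### A.2 Theorem 2

By Carathéodory's theorem, $\theta=\sum_iv_iu_i$ with $v_i>0$, where the $u_i$ are linearly independent original rows that are tight at $x_0$. Then
$$\operatorname{dist}(x,P)=\theta^T(x-x_0)=\sum_iv_i(u_i^Tx-\rho_i)\le\|v\|_\infty V(x).$$
It therefore suffices to bound the coefficients $v_i$.

**(a)** Put $q=\min(m,n-1)\ge1$, and assume first that $b>0$. Write the representation as $\theta=A^Ty-s$ with $y,s\ge0$. Let $S$ be the support of $x_0$, so that $s_S=0$.

A row with $y_i>0$ is tight, so it has a positive entry in $S$. Since $A\ge0$,
$$\|\theta_S\|_2^2\ge\sum_iy_i^2\|A_{i,S}\|_2^2\ge\|y\|_2^2\sin^2p .$$
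Thus $y_i\le1/\sin p\le\sqrt{1+q\cot^2p}$.

Suppose $s_j>0$, so that $j\notin S$. By independence, at most $q$ entries of $y$ are positive. Each corresponding row has $A_{ij}\le\cos p$, because it has an entry of at least $\sin p$ in $S$. Applying Cauchy–Schwarz twice,
$$s_j=\sum_iA_{ij}y_i-\theta_j\le\sqrt q\,\cot p\,\|\theta_S\|_2+|\theta_j|\le\sqrt{1+q\cot^2p}.$$

For $b\ge0$, apply this result to $b+\eta\mathbf 1$, which does not increase the violation. As $\eta\downarrow0$, the projections of $x$ stay bounded and accumulate at a point of $P$. The same bound follows.

For sharpness, take the rows $x_1\cos p+x_j\sin p\le0$ for $2\le j\le q+1$, repeated if necessary. They force $x_1=\dots=x_{q+1}=0$. The point $-e_1+\cot p\sum_{j=2}^{q+1}e_j$ has violation $1$ and distance $\sqrt{1+q\cot^2p}$.

**(b)** Write $\theta=\mu B^T+s$, where $s$ collects the box rows. The coefficients to be bounded are $|\mu|$ and the $|s_j|$. If $\mu=0$, they are at most $1$. Otherwise, independence gives an index $l$ with $B_l>0$ and $s_l=0$. Then $|\mu|=|\theta_l|/B_l\le1/\sin p$, and for $j\ne l$,
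$$|s_j|=\Big|\theta_j-\frac{B_j}{B_l}\theta_l\Big|\le\frac{\sqrt{B_l^2+B_j^2}}{B_l}\le\frac1{\sin p}.$$
The constant is attained for $B=(\cos p,\sin p,0,\dots,0)$, $c=0$, $\bar x=\mathbf 1$ and $x=e_2$. ∎

### A.3 Theorem 3

**The list.** Take $x\ge0$ and all distinct truncations (1). Among the truncations with normal $\mathbf 1$, keep only one with the smallest offset, and call it row $0$.

A row $A_i$ with a zero entry has at most $n-1$ truncations. A row without zero entries has at most $n$, and the one at its smallest entry has normal $\mathbf 1$. The size is therefore at most $m(n-1)+1+n=(m+1)(n-1)+2$.

**Repairing one row.** Suppose that $w\ge0$ violates every truncation of $A_i$ by at most $\eta\ge0$, measured before normalization. We claim that there is a vector $\delta$ with
$$0\le\delta\le w,\qquad\|\delta\|_1\le\eta,\qquad A_i(w-\delta)\le b_i .$$
If $A_iw\le b_i$, take $\delta=0$. Otherwise, lower the coordinates of $w$ to zero in order of decreasing $A_{ij}$, and stop as soon as $A_i(w-\delta)=b_i$. This happens because $b_i\ge0$.

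Let $t>0$ be the coefficient of the last coordinate lowered, and put $a=\min(A_i/t,\mathbf 1^T)$. The vector $w-\delta$ is supported where $A_{ij}\le t$, and $\delta$ is supported where $A_{ij}\ge t$. Hence $a(w-\delta)=b_i/t$ and $a\delta=\|\delta\|_1$. It follows that $\|\delta\|_1=aw-b_i/t\le\eta$.

**Repairing all rows.** Fix $x\in\mathbb R^n$ and put $\nu=\|x_-\|_1$. Let $v_0\ge0$ be the unnormalized violation of row $0$ at $x$. For $i\ge1$, let $v_i\ge0$ be the largest unnormalized violation of a truncation of $A_i$ whose normal is not $\mathbf 1$. These numbers are zero if there is no such row.

Since $v_0\le\|x_+\|_1$, we can choose $0\le\delta^0\le x_+$ with $\|\delta^0\|_1=v_0$. Put $w=x_+-\delta^0$. At $w$, every truncation with normal $\mathbf 1$ is violated by at most $\nu$. Every other truncation of $A_i$ is violated by at most $v_i+\nu$, because its coefficients lie in $[0,1]$. The claim gives vectors $\delta^i$ with $\|\delta^i\|_1\le v_i+\nu$. Since $A\ge0$, the point $z=w-\max_{i\ge1}\delta^i$ lies in $P$.

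If $x_j<0$, then $z_j=0$ and $|x_j|\le\nu$. If $x_j\ge0$, then $x_j-z_j=\delta^0_j+\max_{i\ge1}\delta^i_j$. So, entrywise,
$$|x-z|\le\nu\mathbf 1+\delta^0+\sum_{i\ge1}(\delta^i-\nu\mathbf 1)_+ .$$
Also $\|(\delta^i-\nu\mathbf 1)_+\|_1\le(\|\delta^i\|_1-\nu)_+\le v_i$. Therefore
$$\|x-z\|_2\le\sqrt n\,\nu+\sum_{i\ge0}v_i\le\sqrt n\,V(x).$$
The last step uses that every truncation has norm at most $\sqrt n$, and that the truncations of different rows $A_i$ with normal other than $\mathbf 1$ are separate entries of the list, as in the count above.

If $A$ is binary, each truncation is an original row. The system $\mathbf 1^Tx\le0$, $x\ge0$ and the point $e_1$ attain the constant. ∎

### A.4 Lemma 4

The case $q=0$ is trivial. Otherwise, relax all inequalities by small generic positive amounts. The relaxed polyhedron is full-dimensional and simple, and it has the same recession cone. For a sufficiently small relaxation, each of its feasible bases is feasible for the original polyhedron, because infeasibility of a basis is an open condition. The normals are unchanged. Hence the bases of its vertices contain an optimal basis for every bounded objective.

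To count these vertices, choose a linear function that is not constant on any edge. At each vertex, at least $\lceil q/2\rceil$ edges go up, or at least $\lceil q/2\rceil$ go down. Any $\lceil q/2\rceil$ such edges span a face on which the vertex is the unique minimizer or maximizer. That face is determined by $\lfloor q/2\rfloor$ inequalities, and each face is charged at most twice. This gives the bound.

Finally, each vertex of the original polyhedron is the unique maximizer of some objective, so it is defined by a basis in the family. ∎

### A.5 Lemma 5

We use the following classical fact [13]: if a compact convex set $K$ has dimension at most $m$ and centroid $g$ in its affine hull, then $g-(a-g)/m\in K$ for all $a\in K$. Consequently, an affine function that is non-negative on $K$ is bounded on $K$ by $m+1$ times its value at $g$.

Let $J=\{j:s_j(y^*)>0\}$. Let $G$ be the face of $Q$ on which $s_j=0$ for all $j\notin J$. If $J$ is empty, then $G=\{y^*\}$ because $Q$ is pointed, and we are done. Otherwise write
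$$s_j(y)/s_j(y^*)=1+g_j^T(y-y^*)\qquad(j\in J).$$
Let $g$ be the centroid of $K=\operatorname{conv}\{g_j:j\in J\}$, and define
$$Z=\{y\in G:\ g^T(y-y^*)=0\}.$$

For $y\in Z$, the affine function $a\mapsto1+a^T(y-y^*)$ is non-negative on $K$ and equals $1$ at $g$. Thus $0\le s_j(y)\le(m+1)s_j(y^*)$ for $j\in J$, and the same holds trivially for $j\notin J$.

The linear parts of the $s_j$ span $\mathbb R^m$, so $Z$ is bounded. Hence $y^*\in Z$ is a convex combination of vertices of $Z$. Since $Z$ is cut from $G$ by at most one equation, each vertex of $Z$ lies in a face of $Q$ of dimension at most one. ∎

### A.6 Theorem 6

**(a)** First fix $x\ge0$, and let $W(y)=u(y)^Tx-h^Ty$. We show that
$$\operatorname{dist}_1(x,P)\le\max_{y\in Y}W(y). \tag{3}$$

*Step 1: duality.* By norm duality, there is a vector $a$ with $\|a\|_\infty\le1$ and $\operatorname{dist}_1(x,P)=a^Tx-\max_{z\in P}a^Tz$. Linear programming duality gives $y^*$ with
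$$y^*_1,\dots,y^*_{m_1}\ge0,\qquad M^Ty^*\ge a,\qquad h^Ty^*=\max_{z\in P}a^Tz .$$
Then $y^*\in Q$ and $a\le\min(M^Ty^*,\mathbf 1)$. Since $x\ge0$,
$$\operatorname{dist}_1(x,P)\le\min(M^Ty^*,\mathbf 1)^Tx-h^Ty^* . \tag{4}$$

*Step 2: moving to the edges.* Write $y^*=\sum_i\lambda_iy^i$ as in Lemma 5, and put $s_j(y)=M_j^Ty+1$. We claim that
$$\sum_i\lambda_i\min\big(s_j(y^i),\,2m+2\big)\ge\min\big(s_j(y^*),\,2\big). \tag{5}$$
If $s_j(y^*)\le2$, then $s_j(y^i)\le2m+2$ for all $i$, and (5) is an equality. If $s_j(y^*)>2$, then both $s_j(y^i)$ and $2m+2$ are at least $2s_j(y^i)/s_j(y^*)$. The $\lambda$-average of this quantity is $2$, which proves (5).

Subtracting $1$ from both sides gives $\sum_i\lambda_iu(y^i)\ge\min(M^Ty^*,\mathbf 1)$. By (4), some $y^i$ satisfies $W(y^i)\ge\operatorname{dist}_1(x,P)$.

*Step 3: moving to $Y$.* If $y^i$ is a vertex, we are done. Otherwise, subdivide its edge at every point where the edge meets a hyperplane $M_j^Ty=L$ that does not contain it. Each such point is a vertex of $Q_j$. The pieces are segments or rays with endpoints in $Y$, and $W$ is affine on each piece.

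For any fixed $z\in P$, validity of (2) gives $W(y)\le u(y)^T(x-z)\le L\|x-z\|_1$ on $Q$. So $W$ is bounded above, and its maximum on each piece is attained at an endpoint. This proves (3).

*Step 4: arbitrary $x$.* Apply (3) to $x_+=x+x_-$. For some $y\in Y$,
$$\operatorname{dist}(x,P)\le\|x_-\|_1+u(y)^Tx_+-h^Ty\le(L+1)\|x_-\|_1+\big(u(y)^Tx-h^Ty\big)_+ .$$
If $u(y)=0$, the last term vanishes by validity. Otherwise $\|u(y)\|_2\le L\sqrt n$. Also $L+1\le L\sqrt n$, since $L\ge3$ and $n\ge2$. Hence the softening has constant $L\sqrt n$.

*Step 5: size.* The polyhedron $Q$ is defined by $F$ inequalities in dimension $m$. Each nonempty $Q_j$ is defined by $F-1$ inequalities in a hyperplane. Since $\lfloor(m-1)/2\rfloor=k-1$, Lemma 4 bounds the size by
$$n+2\binom F{\lfloor m/2\rfloor}+2n\binom{F-1}{k-1}\le(1+2+2k)\binom Fk\le(m+4)\binom Fk .$$
Here we used $2\le n\le F$, $1\le k\le(F+1)/2$, and $F\binom{F-1}{k-1}=k\binom Fk$.

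**(b)** Let $H=\ker B$, which has dimension $d$. Write $Bx=c$ with orthonormal rows, and include the resulting $2m_2$ inequalities. Apply Lemma 4 to $P$ inside $\{Bx=c\}$, with the normals projected onto $H$.

For each subset of each basis in the family, consider the cone generated by its projected normals. Choose a maximal set of unit vectors in this cone with pairwise distances greater than $1$. By a volume comparison, this set has at most $3^d$ elements. For each chosen vector $u$, include the row $u^Tx\le\max_{z\in P}u^Tz$, whose offset is finite. Each basis has $2^d$ subsets, so the size is as stated.

For $x\notin P$, write $x-x_0=a+a'$ with $a\in H$ and $a'\perp H$. The equality rows contribute at least $\|a'\|_2$ to $V(x)$.

Suppose $a\ne0$. The objective $a$ is maximized over $P$ at $x_0$, and the family contains an optimal basis for it. By complementary slackness, the rows with positive coefficients in the representation of $a$ are tight at $x_0$. Their cone contains $a$, and every vector in it is maximized at $x_0$. By maximality, the cone contains a chosen vector $u$ within distance $1$ of $a/\|a\|_2$. The violation of its row is $u^T(x-x_0)=u^Ta\ge\|a\|_2/2$.

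Hence $\operatorname{dist}(x,P)\le\|a\|_2+\|a'\|_2\le2V(x)$. ∎

### A.7 Lemma 7

Write $\varphi=\varphi(P)$ and $D=D_\varepsilon$. For each counted pair $(t,\Phi)$, let $a\in\mathbb R^n$ be the unit outer normal of $\Phi$, padded with zeros. Different pairs give different vectors $a$, because $t$ is the last nonzero position of $a$.

Choose $z\in P$ with $\pi_tz$ in the relative interior of $\Phi$. The only unit vector in the normal cone of $P$ at $z$ that vanishes after position $t$ is $a$. By compactness, the unit vectors $v$ in this cone that satisfy
$$|v_j|\le2\kappa\varphi\,\varepsilon\qquad\text{for all }j>t \tag{6}$$
converge uniformly to $a$ as $\varepsilon\to0$. Take $\varepsilon<1$ so small that these sets of vectors are disjoint for different pairs, and that $\|D^{-1}a\|_2\le2\varepsilon^{-t}|a_t|$ for every pair.

Suppose that $DP$ has a softening with constant $\kappa$ and fewer than $\varphi$ rows. Fix a pair, and consider $x=Dz+\eta\operatorname{sign}(a_t)e_t$ with $\eta>0$. The inequality $(D^{-1}a)^Tw\le a^Tz$ holds for all $w\in DP$, so
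$$\operatorname{dist}(x,DP)\ge\frac{\eta\,\varepsilon^{-t}|a_t|}{\|D^{-1}a\|_2}\ge\frac\eta2 .$$
For small $\eta$, only rows that are tight at $Dz$ can be violated at $x$. Such a row $u$ is violated by at most $\eta|u_t|$. Hence some tight row has $|u_t|\ge1/(2\kappa\varphi)$.

For this row, $v=Du/\|Du\|_2$ lies in the normal cone of $P$ at $z$. It satisfies (6), because $|v_j|\le\varepsilon^{j-t}/|u_t|$. Different pairs therefore require different rows. This gives at least $\varphi$ rows, a contradiction. ∎

### A.8 Theorem 8

By Lemma 7, each lower bound follows from a non-negative system with large $\varphi(P)$.

**(a)** The upper bound is Theorem 3. For the lower bound, take distinct angles $\alpha_1,\dots,\alpha_m\in(0,\pi/2)$ and the rows
$$x_1\cos\alpha_i+x_2\sin\alpha_i+x_3+\dots+x_n\le1 .$$
The projection $\pi_tP$ is full-dimensional, and is described by deleting the later variables. For $t\ge2$, all $m$ rows define facets, because $(\cos\alpha_i,\sin\alpha_i,0,\dots,0)$ is tight for row $i$ and strictly satisfies the other $m-1$ rows. The inequality $x_t\ge0$ defines one more facet. For $t=1$ there are two facets. Thus $\varphi(P)\ge(m+1)(n-1)+2$.

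**(b)** *The system.* Let $\omega(\tau)=\prod_{i=1}^{m_1}(\tau-i)$, and let $l_1,\dots,l_{m_1}$ be the Lagrange polynomials for the nodes $1,\dots,m_1$. Define
$$\gamma(\tau)=\big(l_1+C\omega,\ \dots,\ l_{m_1}+C\omega,\ \omega,\ \tau\omega,\ \dots,\ \tau^{m_2-1}\omega\big)^T\in\mathbb R^m .$$
Since $m_2\ge1$, the entries form a basis of the polynomials of degree less than $m$. We have $\gamma(i)=e_i$ for $1\le i\le m_1$. For large $C$, we also have $\gamma(i)>0$ for all integers $m_1<i\le d$.

Use the $n$ non-negative variables $y_1,\dots,y_m,z_d,z_{d-1},\dots,z_{m_1+1}$, in this order. Require the vector $y+\sum_iz_i\gamma(i)$ to be at most $1$ in its first $m_1$ entries and equal to $1$ in the others. This is a non-negative system of the required shape, and $P$ is bounded.

*Its projections.* Fix $m\le s\le d-1$, and project away $z_s,\dots,z_{m_1+1}$. The image consists of the non-negative points with
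$$\Lambda(y,z):=\mathbf 1-y-\sum_{i>s}z_i\gamma(i)\ \in\ K_s:=\operatorname{cone}\{\gamma(1),\dots,\gamma(s)\}.$$
The cone $K_s$ is full-dimensional. The affine map $\Lambda$ is onto $\mathbb R^m$, and its image of the open orthant contains a neighbourhood of $0$. Hence the projection is full-dimensional, and distinct facets of $K_s$ pull back to distinct facets of it.

*Counting facets.* Choose $k-1$ disjoint pairs $\{i,i+1\}\subseteq\{2,\dots,s\}$, which can be done in $\binom{s-k}{k-1}$ ways. Multiply the factors $(\tau-i)(\tau-i-1)$, together with one more factor $\tau-1$ if $m$ is even. The product has degree $m-1$, so it equals $\mu^T\gamma(\tau)$ for some $\mu$.

This polynomial is non-negative on $\{1,\dots,s\}$, and all its $m-1$ zeros lie in that set. The vectors $\gamma(i)$ at the zeros are independent, so $\mu$ defines a facet of $K_s$. Different choices give different facets. In the pulled-back inequality, the last retained variable $z_{s+1}$ has coefficient $\mu^T\gamma(s+1)\ne0$.

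Adding the two facets of $\pi_1P$, and using $m-k\le k$, we obtain
$$\varphi(P)\ge2+\sum_{s=m}^{d-1}\binom{s-k}{k-1}=2+\binom{d-k}k-\binom{m-k}k\ge\binom{d-k}k .$$

**(c)** Let $q=\lfloor(m-1)/\ell\rfloor$. We may assume $q\ge1$. Put
$$\psi(\tau)=\max_{a\in\{0,\dots,q-1\}}(2a\tau-a^2)\ \ge0 .$$
Use $d$ non-negative variables, the first $2\ell$ of which are $x_1,\dots,x_\ell,z,w_1,\dots,w_{\ell-1}$. Impose
$$w_i\ge\psi(x_i)\quad(i<\ell),\qquad z-\sum_{i<\ell}w_i\ge\psi(x_\ell),$$
and a budget row bounding the sum of all $d$ variables by a large constant. These are $\ell q+1\le m$ linear inequalities. Repeat rows to obtain exactly $m$.

Turn the budget row and $m_2-1$ other rows into equalities by adding slack variables, placed last. There are now $n$ variables and $m_2$ independent equalities.

Replace the budget equality by a large multiple of itself plus the sum of the other equalities. All its coefficients and its right-hand side are then positive. Add a large multiple of it to each of the other $m-1$ rows. This makes the system non-negative without changing $P$.

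The projection onto $(x,z)$ is
$$\Big\{x\ge0,\ \ z\ge\sum_{i\le\ell}\psi(x_i),\ \ z+\sum_{i\le\ell}x_i+\sum_{i<\ell}\psi(x_i)\le\text{budget}\Big\}.$$
At $\tau=a+1/4$, the maximum defining $\psi$ is attained only at $a$. So, for a large budget, the projection is full-dimensional and each $a\in\{0,\dots,q-1\}^\ell$ gives a distinct facet $z\ge\sum_i(2a_ix_i-a_i^2)$. Each of these involves $z$. Thus $\varphi(P)\ge q^\ell$. ∎

### A.9 Corollary 9

For fixed $m$, combine Theorems 6(a) and 8(b). For fixed $d\ge2$, combine Theorem 6(b) with Theorem 8(c) for $\ell=\lfloor d/2\rfloor$.

Now let $r\ge8$, and note that $F/r\ge2$. The bound $\log N=O(r\log(F/r))$ follows from $\binom Fj\le(eF/j)^j$, using Theorem 6(a) if $r=m$ and Theorem 6(b) if $r=d$.

For the lower bound, suppose first that $d\ge4m$. Then $r=m$ and $F/r\ge5$. Theorem 8(b) gives
$$N\ge\Big(\frac{d-k}k\Big)^k\ge\Big(\frac Fr-2\Big)^{r/2}\ge\Big(\frac Fr\Big)^{r/4}.$$
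If $d<4m$, take $\ell=\lfloor r/4\rfloor\ge r/8$ in Theorem 8(c). Then $\lfloor(m-1)/\ell\rfloor\ge4(m-1)/r-1\ge2m/r$. Since $F/r<5m/r\le(2m/r)^3$, we get $N\ge(F/r)^{r/24}$. ∎
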